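# The Exact Polling Threshold for Optimization with Probabilistically Accurate Polls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic direct search can fail when it polls too few directions, and the critical number depends on its step size rule. We determine the critical poll size for all methods at once when the function values themselves are unreliable. A poll evaluates the objective at $m$ freely chosen points to a freely chosen tolerance. Given the past, all $m$ values are accurate with probability at least $p$, and otherwise they are arbitrary. For lower bounded objectives on $\mathbb{R}^n$ with Lipschitz gradient, the threshold is $m=(1-p)/(2p)$. Above it, $O(n\varepsilon^{-2}\log(n/\varepsilon))$ polls produce a list of bounded length that contains an $\varepsilon$-stationary point with high probability. At or below it, no method can guarantee that a bounded list approaches stationarity, even for convex univariate functions. In that range we also find the worst-case complexity over nonconvex objectives. In suitably high dimension it is $\exp(\Theta(\varepsilon^{-2+2^{3-r}}))$, where $r=\lceil\lfloor 1/p\rfloor/m\rceil\ge3$. The constants in these bounds depend on $m$ and $p$.

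**Keywords:** Derivative-free optimization, Submartingale-like assumption, Non-convergence analysis, Oracle complexity, List decoding

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1.1}$$

where $f$ is bounded below, $\nabla f$ is Lipschitz continuous, and the information obtained at each iteration is reliable only with some probability.

Convergence theory in this area rests on submartingale-like assumptions: conditioned on the past, an iteration must be good with probability at least $p$. Consider direct search with $m$ independent uniform directions, shrinking factor $\theta$, and expanding factor $\gamma$. Gratton et al. [7] prove convergence if $m>\log_2(1-\log\theta/\log\gamma)$. Huang and Zhang [11] prove that the method can fail on convex functions under the reverse strict inequality. They also ask how essential the corresponding assumptions are for other randomized methods.

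The failure found in [11] can be repaired by changing $\theta$ and $\gamma$, because exact function values expose every bad step. This leads to a more basic question. If the values are also subject to a submartingale-like assumption, is there a poll size below which *every* method fails?

We answer this question for the following model. Each iteration polls $m$ points, and the method chooses both the points and the tolerance. With conditional probability at least $p$, all $m$ returned values meet the tolerance. Nothing is assumed about them otherwise. We show that the decisive condition is

$$m\;>\;\frac{1-p}{2p},\qquad\text{equivalently}\qquad p\;>\;\frac1{2m+1}. \tag{1.2}$$

When $p\le1/2$, no method can identify a single solution, so we allow it to keep a list of points. If (1.2) holds, then a list of bounded length can be made to approach stationarity almost surely (Corollary 4.1). If (1.2) fails, then no method can guarantee this, even for convex functions of one variable (Theorem 3.1).

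We also bound the number of polls needed to reach an $\varepsilon$-stationary point with probability $1/2$. In the table, $m$, $p$, the Lipschitz constant, and bounds on the initial and optimal values are fixed and known. The last three rows hold in the range of dimensions specified in Corollary 4.2, which includes $n=\lceil\varepsilon^{-2}\rceil$ for small $\varepsilon$.

| Probability of an accurate poll | Worst-case number of polls |
|---|---|
| $p>\frac1{2m+1}$ | $O(n\varepsilon^{-2}\log(n/\varepsilon))$ |
| $\frac1{3m+1}<p\le\frac1{2m+1}$ | $\exp(\Theta(\varepsilon^{-1}))$ |
| $\frac1{4m+1}<p\le\frac1{3m+1}$ | $\exp(\Theta(\varepsilon^{-3/2}))$ |
| $\frac1{rm+1}<p\le\frac1{(r-1)m+1}$, $r\ge3$ | $\exp(\Theta(\varepsilon^{-2+2^{3-r}}))$ |

Up to the logarithm, the first row has the same order in $n$ and $\varepsilon$ as the bound of [7] for exact values. Thus any $p>0$ can be compensated by a poll size independent of $n$ and $\varepsilon$. With one point fewer than (1.2) requires, the complexity becomes exponential.

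Section 2 reviews related work and defines the model. Section 3 proves the negative results. Section 4 shows that they are tight by constructing methods on both sides of the threshold. Section 5 concludes, and Appendix A builds the hard nonconvex functions.

## 2 Preliminaries

The analyses in [2, 3, 7, 8] allow unreliable models or directions but use exact function values. Chen, Menickelly, and Scheinberg [5] allow arbitrary errors in the values. They require the estimates at two points to be jointly accurate with a sufficiently high probability. Scheinberg and Xie [13] handle iterations that are good with probability below $1/2$, under moment bounds or uniform bounds on the errors in the values. Liu and Roberts [12] treat arbitrary failed evaluations by taking medians, which needs a correct majority. These works give sufficient conditions for particular methods.

Returning a list when most data are corrupted is the idea of list decoding [1, 4]. Diakonikolas et al. [6] apply it to optimization with oblivious noise, whose distribution does not depend on the queried point. Our errors may depend on the points and on the whole history.

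### 2.1 Probabilistically accurate polls

Fix an integer $m\ge1$ and $p\in(0,1]$. A *poll* consists of points $x^1,\dots,x^m\in\mathbb{R}^n$, not necessarily distinct, and a tolerance $\tau>0$. An *oracle* answers it with a vector $V\in\mathbb{R}^m$. The answer is *accurate* if $\max_i|V^i-f(x^i)|\le\tau$.

A *method* chooses its polls and outputs measurably from earlier answers and its own random numbers. Let $\mathcal{F}_{k-1}$ be the $\sigma$-algebra generated by everything that precedes the $k$th answer, including the $k$th poll.

**Definition 2.1.** An oracle is $p$-probabilistically accurate for $f$ if, for every method,

$$\mathbb{P}(\text{the }k\text{th answer is accurate}\mid\mathcal{F}_{k-1})\;\ge\;p\quad\text{a.s. for each }k\ge1.$$

**Remark 2.1.** For $m=2$, this is the joint accuracy condition of [5, Definition 3.5], with one difference. There, the trust-region radius controls both the tolerance and the distance between the points. Here they are chosen separately, and the methods of Section 4 use this freedom.

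**Remark 2.2.** If $p\le1/2$, an oracle can toss a fair coin to choose between two objectives with different minimizers. Hence lists are unavoidable. Moreover, $\liminf_k\|\nabla f(X_k)\|=0$ is vacuous for general methods, since any dense sequence achieves it. We therefore consider either the limit along a bounded list or the time needed to reach a nearly stationary point.

A point $x$ is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$. Let $T_\varepsilon$ be the index of the first poll that contains such a point. Let $\mathcal{C}(n,L,\Delta)$ be the class of functions $f:\mathbb{R}^n\to[0,\infty)$ with $L$-Lipschitz gradient and $f(0)\le\Delta$. In the complexity results, methods may know $m$, $p$, $L$, $\Delta$, and $\varepsilon$. We write

$$K=\frac{L\Delta}{\varepsilon^2},\qquad \ell=\lfloor1/p\rfloor,\qquad \beta_r=1-2^{2-r}\quad(r\ge2).$$

Note that $p>1/(rm+1)$ if and only if $\ell\le rm$.

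### 2.2 From repeated polls to lists

**Lemma 2.1.** *Let the oracle be $p$-probabilistically accurate. Repeating a poll $q$ times yields a list of at most $\ell$ vectors with the following property. Conditioned on the past, with probability at least*

$$1-\exp\left[-\frac q2\left(p-\frac1{\ell+1}\right)^2\right],$$

*one of them is within $5\tau$ of $(f(x^1),\dots,f(x^m))$ in the maximum norm.*

**Proof.** Call an answer popular if more than $q/(\ell+1)$ of the answers are within $2\tau$ of it. Take a maximal set of popular answers whose mutual distances exceed $4\tau$. The balls of radius $2\tau$ around them are disjoint, so there are at most $\ell$ of them.

Since $p>1/(\ell+1)$, the Azuma–Hoeffding inequality shows that, with the stated probability, more than $q/(\ell+1)$ answers are accurate. An accurate answer is then popular, and hence within $4\tau$ of a chosen one. □

We call this procedure a *list poll*, and say that it *succeeds* if the property in the lemma holds. For $\delta\in(0,1/2]$, taking $q=O(\log(Q/\delta))$ makes $Q$ adaptive list polls all succeed with probability at least $1-\delta$. The implied constant depends only on $p$.

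## 3 Failure of every method below the threshold

Both negative results use one oracle that is legitimate for many objectives. The *jet* of a function at a point is the pair consisting of its value and its gradient.

**Definition 3.1.** A countable family $\{f_\sigma\}$ of continuously differentiable functions is $(m,q)$-confusable if, for any $m$ points, the $m$-tuple of jets of $f_\sigma$ at these points takes at most $q$ values as $\sigma$ varies.

**Lemma 3.1.** *If $\{f_\sigma\}$ is $(m,q)$-confusable and $p\le1/q$, then a single oracle is $p$-probabilistically accurate for every $f_\sigma$.*

**Proof.** At each poll, draw one of the at most $q$ tuples uniformly at random and report its values. For each $\sigma$, the answer is exact with conditional probability at least $1/q$. □

This oracle could report the gradients too. Hence the results of this section remain true if accurate answers contain exact values and exact gradients.

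### 3.1 Non-convergence on convex functions

**Theorem 3.1.** *Let $p\le1/(2m+1)$ and $\delta>0$. Consider any method on $\mathbb{R}$ that outputs points $X_k^1,\dots,X_k^s$ after the $k$th poll, with $s$ fixed. There exist a convex coercive function $f$ with $3$-Lipschitz derivative and a $p$-probabilistically accurate oracle such that*

$$\mathbb{P}\left(\limsup_{k\to\infty}\,\min_{j\le s}|f'(X_k^j)|\ge1\right)\;\ge\;1-\delta.$$

**Proof.** Define

$$\phi(x)=\begin{cases}0,&x\le1,\\ \tfrac32(x-1)^2,&1\le x\le2,\\ 3x-\tfrac92,&2\le x\le3,\\ \tfrac12x^2,&x\ge3,\end{cases}\qquad f_i(x)=-x+9^i\phi(3^{-i}x)\quad(i\ge0).$$

Each $f_i$ is convex and coercive, with $3$-Lipschitz derivative. It equals $-x$ for $x\le3^i$ and $-x+x^2/2$ for $x\ge3^{i+1}$. In particular, $|f_i'|<1$ only within $(3^i,3^{i+1})$, and these intervals are disjoint.

At a fixed point, the jet of $f_i$ changes at most twice as $i$ increases. The tuple of jets at $m$ points therefore changes at most $2m$ times, so the family is $(m,2m+1)$-confusable.

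Run the method with the oracle of Lemma 3.1, and let $E_i$ be the event that $\limsup_k\min_j|f_i'(X_k^j)|<1$. An outcome belongs to at most $s$ of these events, because $s$ points cannot meet $s+1$ disjoint intervals. Thus $\sum_i\mathbb{P}(E_i)\le s$, and $\mathbb{P}(E_i)\le\delta$ for all large $i$. □

### 3.2 Exponential lower bounds

In high dimension, nonconvex confusable families can be exponentially large. The next proposition is proved in Appendix A.

**Proposition 3.1.** *For each integer $r\ge3$, there are constants $c,C>0$ such that the following holds whenever $\min\{n,K\}\ge C$. The class $\mathcal{C}(n,L,\Delta)$ contains a finite family of at least $\exp(c\min\{n,K^{\beta_r}\})$ functions that is $(m,(r-1)m+1)$-confusable for every $m$. No two of its members have a common $\varepsilon$-stationary point.*

**Theorem 3.2.** *Let $r\ge3$, $p\le1/((r-1)m+1)$, and $\min\{n,K\}\ge C$, with $c$ and $C$ as in Proposition 3.1. For any method and any integer $k\ge1$, there exist $f\in\mathcal{C}(n,L,\Delta)$ and a $p$-probabilistically accurate oracle such that*

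$$\mathbb{P}(T_\varepsilon\le k)\;\le\;mk\,\exp\left(-c\min\{n,K^{\beta_r}\}\right).$$

**Proof.** Apply Lemma 3.1 to the family in Proposition 3.1. The first $k$ polls contain at most $mk$ points, and each point is $\varepsilon$-stationary for at most one member. The probabilities $\mathbb{P}(T_\varepsilon\le k)$ therefore sum to at most $mk$ over the family. Choose the member for which this probability is smallest. □

## 4 Tightness of the threshold and of the lower bounds

We now construct methods that match Section 3. Replacing $f(x)$ by $f(ax)/(La^2)$ with $a=\varepsilon/(6L)$, we assume in the proofs that

$$L=1,\qquad\varepsilon=6,\qquad\Delta=36K.$$

### 4.1 Records and sites

A *record at $x$* is a triple $w=(x,v,g)$, where $v=v(w)\in\mathbb{R}$ is called its value and $g\in\mathbb{R}^n$. It is *valid* if $|v-f(x)|\le1$ and $\|g-\nabla f(x)\|\le1$. It is *terminal* if $\|g\|<5$. A valid record has value at least $-1$, and a valid terminal record lies at a $6$-stationary point.

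For a nonterminal record, put $w^+=x-g/\|g\|$. If $w$ is valid, then $f(w^+)\le f(x)-\|g\|+3/2$. Hence every valid record $w'$ at $w^+$ satisfies

$$v(w')\;\le\;v(w)-(\|g\|-4)\;\le\;v(w)-1. \tag{4.1}$$

The next lemma builds candidate records from values alone. It also provides one point whose value distinguishes the candidates, much as advice is used in local list decoding [14].

**Lemma 4.1.** *There is a tolerance, bounded below by $(2n)^{-C}$ with $C$ depending only on $\ell$, for which the following operations are available as long as all list polls succeed.*

1. *With $2n+1$ list polls, one of them at $x$, we can create a* site *at $x$. This is a set of at most $\ell$ records at $x$. One of them, called the* true *record and unknown to the method, is valid.*
2. *With one list poll, we can* query *any collection of at most $m$ existing sites. The result is a list of at most $\ell$ tuples, each selecting one record per site. It includes the tuple of true records.*

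**Proof.** We first show that, for any set $Z$ of at most $\ell^2$ vectors, there is a probability vector $\lambda$ with

$$|\lambda^\mathsf{T}(\zeta-\zeta')|\;\ge\;\frac{\|\zeta-\zeta'\|_\infty}{3\ell^8}\quad\text{for all }\zeta,\zeta'\in Z. \tag{4.2}$$

We may assume $|Z|\ge2$. For each pair of distinct vectors, select a coordinate where they differ most. Give the at most $\ell^4$ selected coordinates independent weights uniform on $[0,1]$, and give the others weight zero. For a given pair, the weighted difference has modulus less than $\|\zeta-\zeta'\|_\infty/(3\ell^4)$ with probability at most $2/(3\ell^4)$. Some choice of weights avoids all these events, and normalizing it gives (4.2).

Set $B=(13\ell^{10})^{\lceil\log_2(n+1)\rceil}$, $h=1/(2\sqrt nB)$, and $\tau=h^2/10$. Define $\xi_0=f(x)$ and $\xi_i=f(x)+h\,\partial_if(x)$ for $1\le i\le n$. For a probability vector $\lambda$ on $\{0,\dots,n\}$, put $y_\lambda=x+h(\lambda_1,\dots,\lambda_n)$. Then $|f(y_\lambda)-\lambda^\mathsf{T}\xi|\le h^2/2$, so a list poll at $y_\lambda$ has an entry within $h^2$ of $\lambda^\mathsf{T}\xi$.

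In particular, $n+1$ list polls give at most $\ell$ candidates for each $\xi_i$, one with error at most $h^2$. We merge the coordinates along a balanced binary tree.

Suppose that two disjoint blocks of coordinates have at most $\ell$ candidates each, including one with error at most $E\ge h^2$ in the maximum norm. Let $Z$ be the set of concatenations, and fix $\zeta^*\in Z$ with error at most $E$. Choose $\lambda$ supported on the merged block and satisfying (4.2). Consider the connected components of

$$\bigcup_{\zeta\in Z}\,[\lambda^\mathsf{T}\zeta-2E,\ \lambda^\mathsf{T}\zeta+2E].$$

Make a list poll at $y_\lambda$, and keep one candidate from each component that contains an entry of the list. At most $\ell$ candidates are kept, and one belongs to the component of $\zeta^*$. By (4.2), that candidate is within $12\ell^{10}E$ of $\zeta^*$, so its error is at most $13\ell^{10}E$.

After $n$ merges, turn each remaining candidate $\zeta$ into the record with $v=\zeta_0$ and $g_i=(\zeta_i-\zeta_0)/h$. The true record is the one from the component of $\zeta^*$ in the last merge. Its errors in value and gradient are at most $Bh^2\le1$ and $2\sqrt nBh=1$.

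To query several sites, poll together the points $y_\lambda$ of their last merges. Translate each coordinate of a listed vector into the record whose component contains it, and discard vectors for which this is impossible. The vector supplied by Lemma 2.1 translates into the true records. □

### 4.2 Convergence above the threshold

By (4.1), following all plausible records eventually reaches a stationary point. The difficulty is that their number can grow exponentially. Algorithm 4.1 keeps this number bounded.

The algorithm stores a *window* of sites, ordered by creation. Some of their records are *accepted*, and each accepted record is *open* or *closed*. A closed record has a pointer to a later site of the window. One site is designated as the *entry*.

A *scenario* selects one record at each site of the window. It is *admissible* if it selects an accepted record at the entry and, whenever it selects a closed record, also selects an accepted record at the site to which that record points.

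**Algorithm 4.1** Descent with a bounded window

Create a site at $0$ and make it the entry. Accept, as open, its records of value at most $36K+1$. While an open nonterminal record exists, do the following.

1. Take such a record $w$ of largest value. Create a site at $w^+$ and accept, as open, its records of value at most $v(w)-1$. Close $w$ and point it to the new site.
2. Query every set of at most $m$ sites of the window. Let $\mathcal{H}$ be the set of admissible scenarios whose restriction to each of these sets occurs in the corresponding result. Let $\mathcal{H}_z$ consist of the members of $\mathcal{H}$ that select record $z$. Let $A_\nu$ consist of those that select an accepted record at site $\nu$.
3. Point each closed record $z$ to the last site $\mu$ with $\mathcal{H}_z\subseteq A_\mu$. Move the entry to the last site $\mu$ with $A_\mu=\mathcal{H}$. Delete the sites that cannot be reached from the entry through pointers.

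By admissibility, the old target of each pointer qualifies in Step 3, so pointers only move forward. If $\mathcal{H}$ is ever empty, the algorithm stops and outputs the origin. The next lemma is where (1.2) is used.

**Lemma 4.2.** *If $\ell\le2m$, then the window has at most $W=3\cdot16^m$ sites after Step 3.*

**Proof.** We work with the window just before the deletion. Start from the trivial partition of $\mathcal{H}$. Whenever refining it by the record selected at some site adds at least two cells, perform that refinement. After $j$ refinements there are at least $2j+1$ cells, corresponding to distinct restrictions of $\mathcal{H}$ to $j$ sites. For $j\le m$, Step 2 allows at most $2m$ such restrictions. The process therefore stops with $j<m$ and at most $2m$ cells. At that point, each site splits at most one cell, and splits it into exactly two parts.

Let $U_\nu$ be the union of the cells contained in $A_\nu$, and put $D_\nu=A_\nu\setminus U_\nu$. Then $D_\nu$ is either empty or one of the two parts of the cell split by $\nu$.

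Call a site *principal* if, for some possibly empty union of cells $U$, it is the last site $\mu$ with $U\subseteq A_\mu$. There are at most $4^m$ principal sites, and the entry is one of them.

Suppose that a record $z$ at $\nu$ points to a nonprincipal site $\mu$. If $\mathcal{H}_z\subseteq U_\mu$, then any later site $\mu'$ with $U_\mu\subseteq A_{\mu'}$ would contradict Step 3, so $\mu$ would be principal. Hence $\mathcal{H}_z$ meets $D_\mu$. If $P$ is the cell containing $D_\mu$, then

$$\emptyset\;\ne\;\mathcal{H}_z\cap P\;\subseteq\;D_\mu\;\subsetneq\;P. \tag{4.3}$$

Thus $P$ is the cell split by $\nu$, and $z$ is one of the two records selected on it. So $\nu$ has at most two pointers to nonprincipal sites. If $D_\nu\ne\emptyset$, only one of these two records is accepted. In that case there is only one such pointer, and

$$D_\nu\;=\;\mathcal{H}_z\cap P\;\subseteq\;D_\mu. \tag{4.4}$$

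Every reachable nonprincipal site $\nu$ is the target of a pointer, so $D_\nu\ne\emptyset$ by (4.3). These sites are therefore covered by at most $2\cdot4^m$ pointer paths, each leaving a principal site and then visiting only nonprincipal sites.

Let $\nu$ precede $\mu$ among the nonprincipal sites of such a path. Then $D_\nu\subseteq D_\mu$ by (4.4). If also $U_\nu=U_\mu$, then $A_\nu\subseteq A_\mu$, and no pointer could end at $\nu$ after Step 3. The sets $U_\nu$ along the path are thus distinct, so it has at most $4^m$ nonprincipal sites. In total, at most $4^m+2\cdot16^m\le W$ sites are reachable. □

**Theorem 4.1.** *Let $p>1/(2m+1)$, $K\ge1$, and $\delta\in(0,1/2]$. There is a method that makes at most*

$$C\,nK\log(nK/\delta)$$

*polls and outputs at most $3\cdot16^m$ polled points, where $C$ depends only on $m$ and $p$. For every $f\in\mathcal{C}(n,L,\Delta)$ and every $p$-probabilistically accurate oracle, one of these points is $\varepsilon$-stationary with probability at least $1-\delta$.*

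**Proof.** Run Algorithm 4.1 for at most $\ell W(\lceil36K\rceil+3)$ iterations, and output the locations of the sites in the window. By Lemmas 4.1 and 4.2, an iteration uses at most $2n+1+(W+1)^m$ list polls. Within the stated budget, all list polls succeed with probability at least $1-\delta$. Assume that they do.

The scenario of true records is always admissible. This holds initially because $f(0)\le36K$, and Step 1 preserves it by (4.1). The true scenario then belongs to $\mathcal{H}$, so Step 3 preserves it as well. Following true records and their pointers from the entry, we arrive at an open true record. Hence there is always an open valid record.

At the start of any iteration, let $\Phi$ be the largest value of an open nonterminal record. At most $\ell W$ such records have values above $\Phi-1$. Each iteration closes one of them until none is left, and every newly opened record has value at most $\Phi-1$. Thus $\Phi$ decreases by at least one every $\ell W$ iterations.

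At the end, every open nonterminal record has value at most $-2$ and is invalid. The open valid record is therefore terminal. □

This gives the converse of Theorem 3.1.

**Corollary 4.1.** *Let $p>1/(2m+1)$ and $s=3\cdot16^m$. There is a method, depending only on $n$, $m$, and $p$, whose outputs satisfy*

$$\mathbb{P}\left(\lim_{k\to\infty}\,\min_{j\le s}\|\nabla f(X_k^j)\|=0\right)=1$$

*for every lower bounded $f$ with Lipschitz gradient and every $p$-probabilistically accurate oracle.*

**Proof.** In round $i=1,2,\dots$, apply the method of Theorem 4.1 to $f+i$ with $L=i$, $\Delta=2i$, $\varepsilon=1/i$, and $\delta=2^{-i}$. Always output the list from the last completed round, repeating points if necessary. Every round terminates, and $f+i\in\mathcal{C}(n,i,2i)$ for all large $i$. The Borel–Cantelli lemma completes the proof. □

### 4.3 Matching upper bounds below the threshold

We first consider sites with at most $r$ records and make no queries. If all records at a site have low values, then progress is certain. Otherwise, close to a low valid record, smoothness allows us to discard the highest record. This leads to a recursion on $r$.

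**Lemma 4.3.** *For each $r\ge2$, there is a procedure $\mathrm{P}_r(z,h)$ whose inputs are a record $z$ and an integer $h\ge1$. If each site that it creates is replaced by an arbitrary set of at most $r$ records at the same point, then the following hold.*

1. *It returns records that are terminal or have value at most $v(z)-h$. Each is $z$ or belongs to a created site.*
2. *All created sites lie within distance $C_rh$ of the location of $z$, where $C_r=2\cdot6^{r-2}$.*
3. *For $r=2$, it returns at most two records and creates at most $2h$ sites. For $r\ge3$, both numbers are at most $\exp(O(h^{\beta_r}))$, with a constant depending only on $r$.*
4. *If $z$ is valid and each created site contains a valid record, then some returned record is valid.*

**Proof.** For $r=2$, start with $Z=\{z\}$. While $Z$ has a nonterminal record of value above $v(z)-h$, take the highest such record $w$ and create a site at $w^+$. Call its records of value at most $v(w)-1$ the children of $w$. If there are two children, replace all of $Z$ by them. Otherwise replace only $w$ by its children. Finally, return $Z$.

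We always have $|Z|\le2$, and the largest nonterminal value drops by at least one every two steps. Steps have unit length, so properties 1–3 follow. For property 4, note that two children make up an entire site, and use (4.1) in the other case.

Now let $r\ge3$ and $C=C_{r-1}$. We maintain a set $Z$ and numbers $u,d$ such that every nonterminal record of $Z$ has value at most $u-d$. Initially $Z=\{z\}$, $u=v(z)$, and $d=0$. While $u-d>v(z)-h$, put

$$s=\max\left\{1,\left\lfloor\sqrt d/(3C)\right\rfloor\right\}$$

and perform a *sweep*. It treats each nonterminal record $w=(x,v,g)$ present in $Z$ at its start as follows.

- If $\|g\|\ge s+4$, create a site at $w^+$ and replace $w$ by the records there of value at most $v-s$.
- Otherwise, replace $w$ by the output of $\mathrm{P}_{r-1}(w,s)$. Before passing a site to this subroutine, remove its records of value above $u-d/2$. If there is none to remove, abandon the sweep and *restart*: let $Z$ be that site, replace $u$ by $u-d/2$, and set $d=0$.

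After a completed sweep, increase $d$ by $s$. When the loop ends, return $Z$. The subroutine receives sites with at most $r-1$ records, the invariant is preserved, and property 1 follows.

Every sweep starts with $d<h$ and $s\le\sqrt h$. The second case occurs only if $s\ge2$, and then $d\ge9C^2s^2$. In particular, a restart lowers $u$ by at least one. The total decrease of $u$ is less than $h$.

During a sweep, all new sites are within $C(d+s)\le2Ch$ of the latest restart point, or of $z$ if there has been no restart. A restart moves that point by at most $2Cd$, which is $4C$ times the decrease of $u$. All sites are thus within $6Ch$ of $z$, proving property 2.

Since $s\ge\max\{1,\sqrt d/(6C)\}$, there are $O(\sqrt h)$ sweeps between restarts. By induction, a sweep multiplies $|Z|$ by at most $\exp(O(h^{\beta_{r-1}/2}))$. A restart leaves $|Z|\le r$, and $\beta_r=(1+\beta_{r-1})/2$. Therefore $|Z|\le\exp(O(h^{\beta_r}))$ throughout. There are fewer than $h$ restarts, and each call of the subroutine creates at most $\exp(O(\sqrt h))$ sites. As $\beta_r\ge1/2$, property 3 follows.

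Under the hypotheses of property 4, we show that $Z$ always contains a valid record. A restart preserves this, and so does the first case of a sweep, by (4.1). Suppose that a valid $w$ falls in the second case, so that $s\ge2$ and $\|g\|<3s$. By property 2 for the subroutine, a valid record at any of its sites has value at most

$$v+2+(3s+1)Cs+\tfrac12C^2s^2\;\le\;u-d+3C^2s^2\;\le\;u-\tfrac23d.$$

Such a record is never removed. Unless a restart intervenes, the subroutine thus returns a valid record. □

**Theorem 4.2.** *Let $r\ge3$, $p>1/(rm+1)$, $K\ge1$, and $\delta\in(0,1/2]$. There is a method such that, for every $f\in\mathcal{C}(n,L,\Delta)$ and every $p$-probabilistically accurate oracle,*

$$\mathbb{P}\left(T_\varepsilon\le n\exp(CK^{\beta_r})\log(n/\delta)\right)\;\ge\;1-\delta,$$

*where $C$ depends only on $r$, $m$, and $p$.*

**Proof.** Let $\mathcal{A}$ be the procedure that creates a site at $0$ and runs $\mathrm{P}_r(z,\lceil36K\rceil+3)$ for each record $z$ there. If every site is cut down to at most $r$ records, then $\mathcal{A}$ creates at most $Q=\exp(O(K^{\beta_r}))$ sites. If no true record is cut, then Lemma 4.3 gives a valid record that is terminal or has value at most $-2$. It must be terminal, so some site lies at a $6$-stationary point.

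For $j=1,\dots,m$, we define a procedure $\mathcal{A}_j$ that uses queries of at most $j$ sites with at most $rj$ resulting tuples. Procedure $\mathcal{A}_1$ runs $\mathcal{A}$, queries each new site, and keeps only the records returned.

For $j>1$, procedure $\mathcal{A}_j$ runs $\mathcal{A}$ but pauses whenever a new site $\nu$ has more than $r$ records. It then makes an *attempt*: for each record $z$ at $\nu$, it runs $\mathcal{A}_{j-1}$ from the beginning. It adds $\nu$ to every query of that run and passes on only the tuples that select $z$.

If some record at $\nu$ is absent from the result of a query, it is deleted and the attempt is abandoned. Procedure $\mathcal{A}_j$ then makes a new attempt, or resumes $\mathcal{A}$ if only $r$ records remain. If no record is absent, then at least $r$ tuples select records other than $z$. At most $r(j-1)$ tuples are passed on, as $\mathcal{A}_{j-1}$ requires. If an attempt is completed, $\mathcal{A}_j$ stops.

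Whatever the results of the queries, $\mathcal{A}_j$ uses at most $Q_j$ sites and $Q_j$ queries, where

$$Q_1=Q,\qquad Q_j=Q(1+\ell^2Q_{j-1}).$$

Suppose that every result given to $\mathcal{A}_j$ contains the true tuple. Then $\mathcal{A}_j$ never deletes a true record from the sites of its own run of $\mathcal{A}$. Either that run finishes, or an attempt is completed. In the latter case, the run of $\mathcal{A}_{j-1}$ for the true record at $\nu$ always receives the true tuple. By induction, some site lies at a $6$-stationary point.

Since $\ell\le rm$, Lemma 4.1 implements $\mathcal{A}_m$ with at most $(2n+2)Q_m=n\exp(O(K^{\beta_r}))$ list polls. Lemma 2.1 finishes the proof. □

Let $\mathcal{T}$ be the least $k$ for which some method achieves $\mathbb{P}(T_\varepsilon\le k)\ge1/2$ for all $f\in\mathcal{C}(n,L,\Delta)$ and all $p$-probabilistically accurate oracles. Theorems 3.2 and 4.2 together give the following.

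**Corollary 4.2.** *Let $r\ge3$ and $1/(rm+1)<p\le1/((r-1)m+1)$. There are constants $c,C>0$, depending only on $m$ and $p$, such that*

$$c\,K^{\beta_r}\;\le\;\log\mathcal{T}\;\le\;C\,K^{\beta_r}$$

*whenever $K\ge C$ and $K^{\beta_r}\le n\le\exp(K^{\beta_r})$.*

## 5 Conclusion

When polls are only probabilistically accurate, the condition $m>(1-p)/(2p)$ is necessary and sufficient for guaranteeing that a bounded list approaches stationarity. The same condition separates polynomial from exponential worst-case complexity. In high dimension, the growth rate of the complexity changes again at every probability $1/(rm+1)$ with $r\ge3$.

Our methods are designed to settle these questions, and their constants grow quickly with $m$. We do not know whether Theorem 4.1 holds with polynomial dependence on $m$. We also leave open whether the threshold changes when the tolerance is tied to the diameter of the poll, as it is in trust-region methods.

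## A Proof of Proposition 3.1

Each function has a trench that descends through a rising background, and its nearly stationary points lie at the end of the trench. Hiding a solution at the end of such a path is a classical device [9, 10, 15]. Here the trenches of all the functions form a tree, arranged so that few jets occur at any point. For $r>3$, smaller trees are nested inside the trenches of larger ones.

Write points as $(t,y)\in\mathbb{R}\times\mathbb{R}^{n-1}$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/10]$, equals $1$ on $[9/10,\infty)$, and satisfies $\chi(s)=s$ on $[1/5,4/5]$. Put

$$\psi(y)=\chi(\|y\|-1).$$

Then $\psi=0$ near $\{\|y\|\le1\}$, $\psi=1$ near $\{\|y\|\ge2\}$, and $\|\nabla\psi\|=1$ wherever $1/4\le\psi\le3/4$. All implied constants below depend only on $r$.

**Lemma A.1.** *Let*

$$F(t,y)=-t+(a+2t)\,\psi\!\left(\frac{y-c(t)}{w(t)}\right)+D\,\psi\!\left(\frac{y-c(t)}{\tilde w(t)}\right),$$

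*where $a$ and $D\ge0$ are constants, $a+2t\ge1$, $0<w\le1$, $\tilde w>0$, and $\|c'\|,|w'|,|\tilde w'|\le V$. Then $\|\nabla F\|\ge1/(2+6V)$.*

**Proof.** The $y$-gradients of the last two terms are nonnegative multiples of $y-c$, so their norms add. For each of the two factors $\psi(\cdot)$, the $t$-derivative is at most $3V$ times the norm of its $y$-gradient in modulus. Writing $\psi_0=\psi((y-c)/w)$, we obtain

$$|2\psi_0-1|\;\le\;|\partial_tF|+3V\|\nabla_yF\|.$$

If the conclusion failed, then $1/4<\psi_0<3/4$. This would give $\|\nabla_yF\|\ge(a+2t)/w\ge1$, a contradiction. □

If the first two derivatives of $c$ and $w$ are $O(1)$, then the first two derivatives of $\psi((y-c)/w)$ with respect to $(t,y)$ are $O(1+w^{-2})$ in norm, independently of $n$. We use this for the Hessian bounds. A *word* is a finite binary string, possibly empty.

**Lemma A.2.** *For each $r\ge3$, there are constants $T\ge1$, $R\ge4$, and $C\ge1$ with the following property. Let $k\ge1$ be an integer, $M=k^{2^{r-3}}$, and $b=M/k$. Let $a\ge1$, and let $E\subseteq\mathbb{R}^{n-1}$ be a subspace of dimension $(r-2)b$. Then there are smooth functions $F_\sigma$ on $[0,T]\times\mathbb{R}^{n-1}$ and points $c_\sigma\in E$, indexed by $\sigma\in\{0,1\}^b$, such that:*

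- **(S1)** *$F_\sigma=-t+(a+2t)\psi(y)$ near $t=0$, and $F_\sigma=-t+(a+2t)\psi(y-c_\sigma)$ near $t=T$. The points $c_\sigma$ have norms at most $C$ and mutual distances greater than $2R$.*
- **(S2)** *$F_\sigma\ge-t$. Moreover, $F_\sigma=a+t$ if $\|y\|>C$ or $\operatorname{dist}(y,E)>R$.*
- **(S3)** *For each point, there is a set of at most $r-1$ words such that the jet of $F_\sigma$ there is determined by which of them are prefixes of $\sigma$. If none is, it is the jet of $a+t$.*
- **(S4)** *$\|\nabla F_\sigma\|\ge1/C$ and $\|\nabla^2F_\sigma\|\le C(a+M)$.*

**Proof.** For $r=3$, we have $b=1$. Take $T=1$, $R=4$, a unit vector $e\in E$, and

$$F_\sigma=-t+(a+2t)\,\psi\big(y-5(-1)^\sigma\chi(t)e\big).$$

The words $0$ and $1$ give (S3), Lemma A.1 gives the gradient bound, and the remaining properties are immediate. Now assume the lemma for $r$. We pass to $r+1$ in two steps.

*Step 1: chaining.* Take mutually orthogonal subspaces $E_1,\dots,E_M$ of dimension $(r-2)b$, and put $t_i=(i-1)T$. Let $F^i$ and $c^i$ be given by the lemma for $E_i$, with $a+2t_i$ in place of $a$. Divide $\sigma\in\{0,1\}^{Mb}$ into blocks $\sigma_1,\dots,\sigma_M$ of length $b$, and define

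$$G_\sigma(t,y)=-t_i+F^i_{\sigma_i}\Big(t-t_i,\ y-\sum_{j<i}c^j_{\sigma_j}\Big)\quad\text{for }t_i\le t\le t_i+T. \tag{A.1}$$

By (S1), the pieces fit smoothly. The function $G_\sigma$ has the forms in (S1) near $t=0$ and $t=MT$, with final center $z_\sigma=\sum_jc^j_{\sigma_j}$. These centers have norms at most $MC$ and mutual distances greater than $8$. Moreover,

$$G_\sigma\ge-t,\qquad G_\sigma=a+t\ \text{ if }\|y\|>MC,\qquad\|\nabla G_\sigma\|\ge1/C,\qquad\|\nabla^2G_\sigma\|=O(a+M). \tag{A.2}$$

The family $\{G_\sigma\}$ also satisfies (S3). Indeed, on the $i$th piece, its jet can differ from that of $a+t$ only if $y-\sum_{j<i}c^j_{\sigma_j}$ is within $R$ of $E_i$. For different prefixes $\sigma_1\cdots\sigma_{i-1}$, the sums differ by a vector orthogonal to $E_i$ and longer than $2R$. At most one prefix therefore qualifies at a given point. We prepend it to the words supplied by (S3) for $F^i$.

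*Step 2: nesting.* For $r+1$, the parameters $M$ and $b$ become $M^2$ and $Mb$. Split the given subspace orthogonally as $E=E'\oplus E''$, where $\dim E'=(r-2)Mb$ and $\dim E''=Mb$. Construct (A.1) in $E'$ with $3M$ in place of $a$, and put $\bar z_\sigma=z_\sigma/M$.

Choose $2^{Mb}$ points $e_\sigma$ in the unit ball of $E''$ with mutual distances at least $1/2$. They exist by volume comparison, since the balls of radius $1/2$ around a maximal such set cover the unit ball.

Put $\rho=C+22$ and

$$J[c,w]=-t+(1+2t)\,\psi((y-c)/w).$$

We define the new functions as $F_\sigma=I_\sigma+(a-1)O_\sigma$ on five consecutive intervals of $t$, starting at $0$. The second interval has length $T$. The others have length one, and on each of them $\mu=\chi(t-t_0)$, where $t_0$ is its left endpoint.

| Phase | $I_\sigma$ | $O_\sigma$ |
|---|---|---|
| 1 | $J[0,\ 1-\mu+\mu/M]$ | $\psi\big(y/(1-\mu+\mu\rho)\big)$ |
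| 2 | $-1+M^{-1}G_\sigma(M(t-1),My)$ | $\psi(y/\rho)$ |
| 3 | $J[c,\ (1-\mu)/M+\mu]$, with $c=\bar z_\sigma+18\mu e_\sigma$ | $\psi(y/\rho)$ |
| 4 | $J[c,1]$, with $c=\bar z_\sigma+18e_\sigma$ | $(1-\mu)\psi(y/\rho)+\mu\,\psi((y-c)/2)$ |
| 5 | $J[c,1]$, with $c=\bar z_\sigma+(18+10\rho\mu)e_\sigma$ | $\psi\big((y-c)/(2-\mu)\big)$ |

Near the two ends of phase 2, $I_\sigma$ equals $J[0,1/M]$ and $J[\bar z_\sigma,1/M]$, respectively. Hence all phases fit smoothly. We verify the four properties with $T+4$ and $2\rho$ in place of $T$ and $R$, and with a larger constant in place of $C$.

*(S1) and (S2).* The required forms at the two ends follow from the table. The final centers lie in $E$, are bounded, and are more than $5\rho$ apart. Also $I_\sigma\ge-t$ and $O_\sigma\ge0$. We have $F_\sigma=a+t$ if $\|y\|\ge2\rho$ in phases 1–4, and if $\|y-c\|\ge4$ in phase 5.

*(S3).* In phase 1, all the functions coincide, and the empty word suffices. In phase 2, add the empty word to the at most $r-1$ words for $G_\sigma$.

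In phase 3, let $w=(1-\mu)/M+\mu$. Distinct centers are at least $\max\{8/M,9\mu\}\ge4w$ apart, so the open balls of radius $2w$ around them are disjoint. In phases 4 and 5, the open balls of radius $4$ around the centers are disjoint. Outside its own ball, $F_\sigma$ has a jet independent of $\sigma$. The empty word and at most one full word therefore suffice in these three phases.

*(S4).* In phases 1 and 5, Lemma A.1 bounds the gradient from below.

In phases 2 and 3, if $\|y\|\le\rho$, then $\nabla F_\sigma=\nabla I_\sigma$, and we use (A.2) or Lemma A.1. If $\|y\|>\rho$, then $I_\sigma=1+t$ nearby, so $\partial_tF_\sigma=1$.

In phase 4, if $\|y-c\|\le2$, then $O_\sigma$ vanishes nearby and Lemma A.1 applies. Otherwise,

$$\partial_tF_\sigma=1+(a-1)\mu'\big[\psi((y-c)/2)-\psi(y/\rho)\big]\;\ge\;1,$$

because $\psi(y/\rho)>0$ implies $\|y-c\|\ge4$.

Finally, $\|\nabla^2I_\sigma\|=O(M^2)$ and $\|\nabla^2O_\sigma\|=O(1)$ in every phase. This completes the induction. □

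**Proof of Proposition 3.1.** Take $k$, $M$, and $b$ as in Lemma A.2, with $n-1\ge(r-2)Mb$. Form the chain (A.1) with $a=3$, and put $\bar T=MT$. Extend it smoothly to $\mathbb{R}^n$ by

$$G_\sigma=\begin{cases}-t+A(t)\psi(y),&t\le0,\\ 3+t-B(t)\big(1-\psi(y-z_\sigma)\big),&t\ge\bar T,\end{cases}$$

where

$$A(0)=3,\quad A'(t)=2\chi(t+1),\qquad B(\bar T)=3+2\bar T,\quad B'(t)=2-2\chi(t-\bar T).$$

Then $1\le A\le3$ and $0\le B\le5+2\bar T$ on their respective ranges, so $G_\sigma\ge-\bar T-2$ everywhere. With $C$ as in Lemma A.2, define

$$f_\sigma=G_\sigma+\bar T+2+\frac1{2C}\sqrt{1+\|y\|^2}.$$

These functions belong to $\mathcal{C}(n,L_0,\Delta_0)$ with $L_0,\Delta_0=O(M)$. Put $\varepsilon_0=1/(4C)$. We have $\|\nabla f_\sigma\|>\varepsilon_0$ in each of the following cases.

- If $t\le0$ and $\|y\|\le1$, then $\partial_tf_\sigma=-1$.
- If $t\le0$ and $\|y\|\ge1$, then the radial derivative in $y$ is at least $1/(2\sqrt2\,C)$.
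- If $0\le t\le\bar T$, then $\|\nabla f_\sigma\|\ge1/(2C)$ by (A.2).
- If $t\ge\bar T$ and $\|y-z_\sigma\|\ge2$, then $\partial_tf_\sigma=1$.

Every $\varepsilon_0$-stationary point of $f_\sigma$ therefore satisfies $\|y-z_\sigma\|<2$. No two of the functions share such a point.

At any point, the jet of $f_\sigma$ is determined by which of at most $r-1$ words are prefixes of $\sigma$. This is (S3) for $0\le t\le\bar T$, and one word suffices elsewhere. For $m$ points, at most $(r-1)m$ words are involved. Those that are prefixes of $\sigma$ are determined by the longest of them, if there is any. Hence at most $(r-1)m+1$ tuples of jets occur.

Now replace $f_\sigma(x)$ by $\alpha f_\sigma(\kappa x)$, where $\alpha\kappa=\varepsilon/\varepsilon_0$ and $\alpha\kappa^2=L/L_0$. Confusability is preserved, and the sets of $\varepsilon$-stationary points are disjoint. The new functions belong to $\mathcal{C}(n,L,\Delta)$ if $L_0\Delta_0/\varepsilon_0^2\le K$, which holds when $C'M^2\le K$ for a suitable constant $C'$.

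The family has $2^{Mb}$ members, and

$$Mb=k^{2^{r-2}-1}=(M^2)^{\beta_r}.$$

Choose the largest $k$ with $C'M^2\le K$ and $(r-2)Mb\le n-1$. It exists when $\min\{n,K\}$ is large enough. Increasing $k$ by one multiplies $M^2$ and $Mb$ by bounded factors, so $Mb$ is at least a constant multiple of $\min\{n,K^{\beta_r}\}$. □
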